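# STATIONARY POINTS OF THE IMPLICIT LAGRANGIAN OVER CONVEX CONES: A SHARP HÖLDER THRESHOLD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the implicit Lagrangian of a generalized nonlinear complementarity problem in $n$ unknowns over an arbitrary closed convex cone in $\Re^n$. Suppose that the problem linearized at a stationary point is uniquely solvable for every constant term, and that its solution is Hölder continuous in that term, with exponent $\theta$, on bounded sets. We prove that the stationary point is a solution if $\theta>1/2$. No monotonicity and no special structure of the cone are needed. The result follows from a lower bound on the gradient in terms of the natural residual raised to the power $\theta/(2\theta-1)$. Examples in $\Re^5$ show that this power is optimal for every $\theta\in(1/2,1)$ and that the conclusion fails at $\theta=1/2$. For any closed convex set, we also show that a solution is strongly regular if and only if the corresponding D-gap function satisfies a local Polyak–Łojasiewicz inequality uniformly under small shifts of the data.

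**KEY WORDS.** Complementarity problem, implicit Lagrangian, D-gap function, stationary point, unique solvability, strong regularity.

## 1 Introduction

The implicit Lagrangian of Mangasarian and Solodov [MaS93] turns a nonlinear complementarity problem (NCP) into a differentiable unconstrained minimization problem. Since descent methods find only stationary points, one needs to know when such points are solutions. For NCP, Yamashita and Fukushima [YaF95] showed that a positive definite Jacobian suffices, and this was later weakened to a $P$-matrix [Jia96], [FaK97]. Tseng, Yamashita and Fukushima [TYF96] extended the function to arbitrary closed convex cones. Their Theorem 4.1 shows that stationary points are solutions under a block-scaled positive definiteness condition, called A1 there and recalled in Section 4.

The function was subsequently extended to closed convex sets as the D-gap function [Pen97], [YTF97], and studied for boxes [KaF98] and symmetric cones [KTX09]. Necessary and sufficient tests for a given stationary point to be a solution appear in [FaK97], [FaP03, Theorem 10.3.4] and [LiN09]. These tests involve the function values at the point as well as the Jacobian. Li, Meng and Yang [LMY22] obtained a gradient inequality under a restricted form of strong monotonicity. To our knowledge, for a general nonpolyhedral cone, the published sufficient conditions on the Jacobians alone all require some form of positivity. The same is true of the results for the Fischer–Burmeister function on symmetric cones in [PCC10], although there semidefiniteness is enough.

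Yet $P$-matrices have a description that involves no sign condition: they are the matrices whose linear complementarity problems are always uniquely solvable. Unique solvability makes sense for every cone (see, e.g., [GoS06], [YaY13]). Can it replace positivity in the stationary point theorem? If it cannot, how much stability must be added to it? We answer both questions.

Let $\mathcal K$ be a nonempty closed convex cone in $\Re^n$ with polar $\mathcal K^\circ$, and let $G,H:\Re^n\to\Re^n$. The generalized nonlinear complementarity problem is

$$\text{[GNCP]}\qquad \text{Find } x\in\Re^n \text{ with}\quad G(x)\in\mathcal K,\quad H(x)\in\mathcal K^\circ,\quad \langle G(x),H(x)\rangle=0.$$

Write $\Phi=(G,H)$ and $\Gamma=\{(u,v): u\in\mathcal K,\ v\in N_{\mathcal K}(u)\}$, where $N_{\mathcal K}$ denotes the normal cone. Then GNCP reads $\Phi(x)\in\Gamma$. For $a>0$ and $\alpha\in(0,1)$, put

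$$\hat\pi_a(u,v)=\max_{y\in\mathcal K}\Big\{\langle v,y-u\rangle-\frac a2\|y-u\|^2\Big\},\qquad \tilde\pi_\alpha=\hat\pi_\alpha-\hat\pi_{1/\alpha},\qquad \tilde m_\alpha=\tilde\pi_\alpha\circ\Phi .$$

By [TYF96, (4)], $\tilde m_\alpha$ is the implicit Lagrangian of that paper. Replacing $\alpha$ by $1/\alpha$ only changes its sign, so we fix $\alpha\in(0,1)$ throughout. By [TYF96, Theorem 3.2], the natural residual $R(x)=G(x)-[G(x)+H(x)]^+_{\mathcal K}$ satisfies

$$(1-\alpha)\|R(x)\|^2\le \tilde m_\alpha(x)\le(1/\alpha-1)\|R(x)\|^2. \tag{1}$$

For a $2n\times n$ matrix $M$ and a vector $b\in\Re^{2n}$, consider the problem

$$[\mathrm{Lin}(M,b)]\qquad \text{Find } d\in\Re^n\text{ with}\quad Md+b\in\Gamma .$$

The linearization of GNCP at $x$ has $M=M(x):=[\nabla G(x)\ \ \nabla H(x)]^*$ and $b=\Phi(x)$. For $\theta\in(0,1]$, our condition on $M$ is the following.

> **U($\theta$):** For every $b$, the problem $\mathrm{Lin}(M,b)$ has exactly one solution $d(b)$, and $d(\cdot)$ is Hölder continuous with exponent $\theta$ on bounded sets.

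We obtain three results. First, if $M(x)$ satisfies U($\theta$) with $\theta>1/2$ and $x$ is stationary for $\tilde m_\alpha$, then $x$ solves GNCP. This follows from a gradient inequality with exponent $\theta/(2\theta-1)$ (Theorem 4.1). Condition A1 and the Cartesian $P$-properties all fall under the case $\theta=1$ (Theorem 4.2).

Second, for any closed convex set, strong regularity of a solution is equivalent to a local Polyak–Łojasiewicz inequality that is uniform under small shifts of $\Phi$ (Theorem 5.1).

Third, over the class of all closed convex cones, neither the threshold $1/2$ nor the exponent $\theta/(2\theta-1)$ can be improved (Theorem 6.1). In particular, unique solvability alone does not suffice.

We use the following notation. The transpose of $A$ is $A^*$, and $\nabla G$ is the transposed Jacobian of $G$. Projection onto $\mathcal K$ is $[\cdot]^+_{\mathcal K}$, and projection onto a subspace $\Lambda$ is $P_\Lambda$. The orthogonal map $J$ on $\Re^{2n}$ is $J(u,v)=(-v,u)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

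## 2 Properties of $\tilde\pi_\alpha$

In Sections 2, 3 and 5, $\mathcal K$ may be any nonempty closed convex set. The definitions of $\Gamma$ and $\tilde\pi_\alpha$ are unchanged, and $\tilde m_\alpha$ is then a D-gap function. Recall that Minty's map [Min62],

$$Z(s)=([s]^+_{\mathcal K},\ s-[s]^+_{\mathcal K}),$$

is a Lipschitz bijection from $\Re^n$ onto $\Gamma$, with inverse $(u,v)\mapsto u+v$. Recall also that $\langle u,v\rangle\ge0$ for all $(u,v)\in\Gamma-\Gamma$.

For $z=(u,v)$ and $a>0$, let $y_a=[u+v/a]^+_{\mathcal K}$ and $w_a=v+a(u-y_a)$. Define

$$z^+=(y_\alpha,w_\alpha),\qquad z^-=(y_{1/\alpha},w_{1/\alpha}),\qquad \beta=1/\alpha-\alpha .$$

The maps $z\mapsto z^\pm$ are Lipschitz, take values in $\Gamma$, and fix every point of $\Gamma$.

The next proposition says that the gradients of $\tilde\pi_\alpha$ are exactly the secants of $\Gamma$, rotated by $J$. It rearranges known facts: the gradient formula is in [TYF96] and [YTF97], and (3) is [SoT00, Lemma 1].

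**Proposition 2.1** *For every $z\in\Re^{2n}$,*

$$\nabla\tilde\pi_\alpha(z)=J(z^+-z^-),\qquad 2(1-\alpha)\,\tilde\pi_\alpha(z)\le\|z^+-z^-\|^2\le2\beta\,\tilde\pi_\alpha(z). \tag{2}$$

*The zero set of $\tilde\pi_\alpha$ is $\Gamma$. Every pair in $\Gamma\times\Gamma$ equals $(z^+,z^-)$ for some $z$ that depends linearly on the pair.*

**Proof.** The unique maximizer in $\hat\pi_a$ is $y_a$, so Danskin's theorem gives $\nabla\hat\pi_a(z)=(-w_a,\ y_a-u)$. The gradient formula follows.

Write $z^+-z^-=(\Delta y,\Delta w)$. Strong concavity of the two objectives, each evaluated at the maximizer of the other, gives

$$\frac\beta2\|y_{1/\alpha}-u\|^2+\frac\alpha2\|\Delta y\|^2\le\tilde\pi_\alpha(z)\le\frac\beta2\|y_\alpha-u\|^2-\frac1{2\alpha}\|\Delta y\|^2. \tag{3}$$

Substituting $\beta(y_{1/\alpha}-u)=\alpha\Delta y+\Delta w$ and $\beta(y_\alpha-u)=\Delta y/\alpha+\Delta w$, we obtain

$$\|z^+-z^-\|^2+2\alpha\langle\Delta y,\Delta w\rangle\le2\beta\tilde\pi_\alpha(z)\le\|z^+-z^-\|^2+\frac2\alpha\langle\Delta y,\Delta w\rangle .$$

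Since $0\le2\langle\Delta y,\Delta w\rangle\le\|z^+-z^-\|^2$, this proves (2).

If $z^+=z^-$, then $y_\alpha=u$, so $z=z^+\in\Gamma$. The converse is clear. Finally, given $(y,w)$ and $(y',w')$ in $\Gamma$, the solution $z=(u,v)$ of the nonsingular system $\alpha u+v=\alpha y+w$, $\ u/\alpha+v=y'/\alpha+w'$ has $z^+=(y,w)$ and $z^-=(y',w')$. □

Consequently, wherever $G$ and $H$ are differentiable,

$$\nabla\tilde m_\alpha(x)=M(x)^*J(z^+-z^-),\qquad z=\Phi(x). \tag{4}$$

So we need $M(x)^*J$ to be one-to-one on $\Gamma$. When $G(x)=x$ and $H(x)=-(Lx+q)$, this means uniqueness of solutions for the problems with the *transposed* matrix $L^*$. For polyhedral sets, unique solvability is a condition on determinants [Rob92] and is unaffected by transposition. General sets require a different argument.

## 3 Hölder Stability under Transposition

Let $\bar z\in\Gamma$. We say that $M$ satisfies *U($\theta$) at $\bar z$, with constant $\ell$,* if

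$$\|d-d'\|\le\ell\,\|b-b'\|^\theta$$

whenever $Md+b\in\Gamma$ and $Md'+b'\in\Gamma$, with $d,d'$ near $0$ and $b,b'$ near $\bar z$. We first express this condition through secants.

**Proposition 3.1** *Let $\Lambda$ be the range of $M$. Then $M$ satisfies U($\theta$) at $\bar z$ if and only if $\dim\Lambda=n$ and, for some $C$,*

$$\|z-z'\|\le C\operatorname{dist}(z-z',\Lambda)^\theta\qquad\text{for all } z,z'\in\Gamma\text{ near }\bar z. \tag{5}$$

*In that case $\mathrm{Lin}(M,b)$ has a solution near $0$ for every $b$ near $\bar z$. If $\mathcal K$ is a cone, U($\theta$) at $0$ is equivalent to U($\theta$).*

**Proof.** Assume U($\theta$) at $\bar z$. Taking $b=b'=\bar z$ shows that $M$ is one-to-one. Each $z\in\Gamma$ near $\bar z$ can be written as $Md+b$, with $b=\bar z+P_{\Lambda^\perp}(z-\bar z)$ and $d$ small. For two such points, $\|b-b'\|=\operatorname{dist}(z-z',\Lambda)$, and (5) follows. Conversely, (5) gives $\|M(d-d')\|\le C\|b-b'\|^\theta+\|b-b'\|$, which suffices when $M$ is one-to-one.

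By (5), the continuous map $P_{\Lambda^\perp}Z$, which acts between spaces of dimension $n$, is one-to-one near $Z^{-1}(\bar z)$. By invariance of domain it is open there. This gives the existence claim. The last claim follows by scaling $d$ and $b$ together. □

Call $\sigma:\Re^{2n}\to[0,\infty)$ *admissible* if it has a locally Lipschitz gradient and its zero set is $\Gamma$. By Proposition 2.1, $\tilde\pi_\alpha$ is admissible.

We now show that a gradient inequality for an admissible function forces uniqueness. The first step of the proof is the classical trajectory length argument of Łojasiewicz (see [Kur98]). We also use a consequence of the area formula [EvG92, Section 3.3]: for a Lipschitz map from $\Re^n$ to $\Re^n$, almost every point has an at most countable preimage.

**Proposition 3.2** *Let $\sigma$ be admissible, $\bar z\in\Gamma$ and $\gamma\in[1/2,1)$. If $\|M^*\nabla\sigma(z)\|\ge c\,\sigma(z)^\gamma$ for all $z$ near $\bar z$, then $M$ satisfies U($2-2\gamma$) at $\bar z$.*

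**Proof.** Let $\Lambda$ be the range of $M$. On some closed ball $B_1$ about $\bar z$ we have

$$\|P_\Lambda\nabla\sigma\|\ge c\,\sigma^\gamma,\qquad \sigma\le C\operatorname{dist}(\cdot,\Gamma)^2 .$$

The second inequality holds because $\sigma$ and $\nabla\sigma$ vanish on $\Gamma$.

*Step 1: a retraction along $\Lambda$.* Consider the flow $\dot z=-P_\Lambda\nabla\sigma(z)$. Points of $\Gamma$ are equilibria, so no other trajectory meets $\Gamma$. While such a trajectory is in $B_1$,

$$-\frac{d}{dt}\sigma^{1-\gamma}=(1-\gamma)\sigma^{-\gamma}\|\dot z\|^2\ge c\|\dot z\|,\qquad -\frac d{dt}\sigma\ge c\,\sigma^{2\gamma}.$$

By the first inequality, the length travelled after time $t$ is at most $C\sigma(z(t))^{1-\gamma}$. Hence trajectories that start in a sufficiently small open ball $B$ about $\bar z$ stay in $B_1$ forever. By the second inequality, $\sigma(z(t))\to0$ uniformly over these trajectories, so they converge uniformly. Their limits define a continuous map $\Pi:B\to\Gamma$ with

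$$\Pi(z)-z\in\Lambda,\qquad\|\Pi(z)-z\|\le C\operatorname{dist}(z,\Gamma)^{2-2\gamma}. \tag{6}$$

In particular, the Lipschitz image $P_{\Lambda^\perp}Z(\Re^n)$ contains the open subset $P_{\Lambda^\perp}B$ of $\Lambda^\perp$. Thus $\dim\Lambda^\perp\le n$, and so $\dim\Lambda=n$.

*Step 2: uniqueness.* Let $z_0,z_1\in\Gamma\cap B$ with $z_1-z_0\in\Lambda$. By the area formula for $P_{\Lambda^\perp}Z$, the set $\Gamma\cap(z_0+h+\Lambda)$ is at most countable for almost every $h\in\Lambda^\perp$. For such $h$ that are small, $\Pi$ maps the segment $[z_0+h,z_1+h]$ continuously into this set, and so is constant on the segment. Letting $h\to0$ gives $z_0=\Pi(z_0)=\Pi(z_1)=z_1$.

*Step 3: the estimate.* Let $z,z'\in\Gamma$ be close to $\bar z$, and put $h=P_{\Lambda^\perp}(z'-z)$. Both $\Pi(z+h)$ and $z'$ lie in $\Gamma\cap B\cap(z'+\Lambda)$, so they coincide by Step 2. By (6), $\|z'-z\|\le\|h\|+C\|h\|^{2-2\gamma}$. This gives (5) with exponent $2-2\gamma$, and Proposition 3.1 applies. □

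We apply Proposition 3.2 to the merit function of the transposed problem. Its gradient is controlled by the stability of the original problem, and this yields the following theorem.

**Theorem 3.1** *Suppose $M$ satisfies U($\theta$) at $\bar z$ with constant $\ell$, where $\theta\in(1/2,1]$. Let $k=\theta/(2\theta-1)$. Then, for some $C$,*

$$\|z-z'\|^k\le C\,\|M^*J(z-z')\|\qquad\text{for all } z,z'\in\Gamma\text{ near }\bar z. \tag{7}$$

*If $\theta=1$, one can take $C=\ell$.*

**Proof.** Let $\Lambda$ be the range of $M$, and let $\Lambda'=J\Lambda^\perp$, which is the kernel of $M^*J$. Let the columns of $M'$ form an orthonormal basis of $\Lambda'$. If $z$ is near $\bar z$, so are $z^+$ and $z^-$. By (2) and (5),

$$\|(M')^*\nabla\tilde\pi_\alpha(z)\|=\operatorname{dist}(z^+-z^-,\Lambda)\ge c\|z^+-z^-\|^{1/\theta}\ge c\,\tilde\pi_\alpha(z)^{1/(2\theta)} .$$

Since $1/(2\theta)<1$, Proposition 3.2 shows that $M'$ satisfies U($2-1/\theta$) at $\bar z$. As $2-1/\theta=1/k$, inequality (5) for $\Lambda'$ gives (7).

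Now let $\theta=1$. By (7) and invariance of domain, $f=M^*JZ$ is a bi-Lipschitz map from a small open neighborhood $V$ of $Z^{-1}(\bar z)$ onto an open set.

By Rademacher's theorem, $[\cdot]^+_{\mathcal K}$ is differentiable at almost every $s\in V$. Its derivative $D$ is symmetric, because $[\cdot]^+_{\mathcal K}$ is the gradient of $\frac12\|\cdot\|^2-\frac12\operatorname{dist}(\cdot,\mathcal K)^2$. Hence the range $T=\{(Dh,h-Dh):h\in\Re^n\}$ of $Z'(s)$ satisfies $JT=T^\perp$. (Such self-adjoint subspaces are used systematically in [GfO22].)

Given $d\in\Re^n$, choose $h$ with $Z'(s)h=P_TMd$. Then

$$Z(s+th)=M(td)+\big(Z(s)-tP_{T^\perp}Md+o(t)\big).$$

Comparing this with the solution $0$ of $\mathrm{Lin}(M,Z(s))$ and letting $t\to0$, we get $\|d\|\le\ell\|P_{T^\perp}Md\|$. The map $P_{T^\perp}M:\Re^n\to T^\perp$ acts between spaces of equal dimension. Its adjoint, the restriction of $M^*$ to $T^\perp$, therefore obeys the same bound. Thus $\|\zeta\|\le\ell\|M^*J\zeta\|$ for all $\zeta\in T$.

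Since $f$ maps null sets to null sets, the derivative of the Lipschitz map $Z\circ f^{-1}$ has norm at most $\ell$ almost everywhere. This map is therefore $\ell$-Lipschitz on a ball about $M^*J\bar z$. □

## 4 Stationary Points of $\tilde m_\alpha$ under Condition U($\theta$)

In this section $\mathcal K$ is a closed convex cone. Our first main result replaces the positivity assumption of [TYF96, Theorem 4.1] by U($\theta$), and also bounds the gradient from below.

**Theorem 4.1** *Suppose $G$ and $H$ are differentiable at $x$, and $M(x)$ satisfies U($\theta$) for some $\theta\in(1/2,1]$. Let $k=\theta/(2\theta-1)$. Then*

$$\|R(x)\|^k\le C\,\|\Phi(x)\|^{k-1}\,\|\nabla\tilde m_\alpha(x)\|, \tag{8}$$

*where $C$ depends only on $\mathcal K$, $\alpha$, $\theta$ and $M(x)$. In particular, $x$ is a stationary point of $\tilde m_\alpha$ if and only if it solves GNCP. If $\theta=1$ and $d(\cdot)$ has Lipschitz constant $\ell$, then*

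$$\|\nabla\tilde m_\alpha(x)\|^2\ge\frac{2(1-\alpha)}{\ell^2}\,\tilde m_\alpha(x). \tag{9}$$

**Proof.** Apply Theorem 3.1 at $\bar z=0$. Since $\Gamma$ is a cone, scaling (7) gives

$$\|z-z'\|^k\le C\max\{\|z\|,\|z'\|\}^{k-1}\|M(x)^*J(z-z')\|\qquad\text{for all } z,z'\in\Gamma,$$

with $C=\ell$ when $\theta=1$. Use this for the pair $\Phi(x)^+,\Phi(x)^-$, whose norms are at most a constant times $\|\Phi(x)\|$. Then (8) and (9) follow from (1), (2) and (4). By (8), a stationary point is a solution. By (4), a solution is stationary. □

The next theorem shows that the familiar sufficient conditions are special cases of U(1). Write $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_l$, with $l=1$ allowed, and partition vectors accordingly. All Jacobians are evaluated at $x$.

**Theorem 4.2** *Each of the following conditions implies that $M(x)$ satisfies U(1).*

- *A1: $\nabla G$ is nonsingular, and $-\operatorname{diag}(\lambda_1I,\dots,\lambda_lI)[\nabla G]^{-1}\nabla H$ is positive definite for some positive $\lambda_1,\dots,\lambda_l$.*
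- *P1: $\min_j\langle u_j,v_j\rangle<0$ whenever $(u,v)\ne0$ and $\nabla H\,u=\nabla G\,v$.*
- *P2: $\min_j\langle(\nabla G^*d)_j,(\nabla H^*d)_j\rangle<0$ whenever $d\neq0$.*
- *P3: $\mathcal K$ is polyhedral, and $\mathrm{Lin}(M(x),b)$ has at most one solution for every $b$.*

**Proof.** Under A1, every pair $(u,v)$ as in P1 satisfies $\sum_j\lambda_j\langle u_j,v_j\rangle<0$. So A1 implies P1.

The closed cone $Q=\{(u,v):\langle u_j,v_j\rangle\ge0\text{ for all }j\}$ contains $\Gamma-\Gamma$. Under P1, compactness gives $\|M(x)^*J\zeta\|\ge c\|\zeta\|$ for $\zeta\in Q$. By (2), Proposition 3.2 applies with $\gamma=1/2$ and $\bar z=0$, and Proposition 3.1 gives U(1).

Under P2, $M(x)$ is one-to-one and its range meets $Q$ only at $0$. Compactness gives (5) with $\theta=1$. Under P3 the same argument works with $\Gamma-\Gamma$ in place of $Q$, since this set is a finite union of polyhedral cones and hence closed. □

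Conditions P1 and P2 are the two forms of the Cartesian $P$-property. For NCP, each says that the Jacobian is a $P$-matrix. Section 6 gives problems that are covered by Theorem 4.1 but violate U(1), and hence violate all four conditions.

## 5 Gradient Inequalities at Strongly Regular Solutions

Let $\mathcal K$ again be any nonempty closed convex set. Call a solution $\bar x$ of $\Phi(x)\in\Gamma$ *strongly regular* if $M(\bar x)$ satisfies U(1) at $\Phi(\bar x)$. When $G(x)=x$, this is Robinson's notion [Rob80]: existence of nearby solutions follows from Proposition 3.1, and a shift of $G$ is absorbed by a change of variable.

Our second main result characterizes strong regularity. It also shows that the D-gap function satisfies a shift-uniform Polyak–Łojasiewicz inequality whenever any admissible function does.

**Theorem 5.1** *Let $\Phi(\bar x)\in\Gamma$. Suppose $G$ and $H$ are differentiable near $\bar x$, with Jacobians continuous at $\bar x$. The following are equivalent.*

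*(a) The solution $\bar x$ is strongly regular.*

*(b) For $\sigma=\tilde\pi_\alpha$, there is $c>0$ such that*

$$\|\nabla_x\,\sigma(\Phi(x)+b)\|^2\ge c\,\sigma(\Phi(x)+b)\qquad\text{for all }(x,b)\text{ near }(\bar x,0). \tag{10}$$

*(c) Inequality (10) holds for some admissible $\sigma$ and some $c>0$.*

*If (a) holds with constant $\ell$, then every $c<2(1-\alpha)/\ell^2$ works in (b), and $\bar x$ is an isolated stationary point of $\tilde m_\alpha$.*

**Proof.** Assume (a), and put $z=\Phi(x)+b$. For $(x,b)$ near $(\bar x,0)$, Theorem 3.1 gives

$$\|M(x)^*J(z^+-z^-)\|\ge\big(1/\ell-\|M(x)-M(\bar x)\|\big)\|z^+-z^-\| .$$

Together with (2), this proves (b) with the stated constants. Clearly (b) implies (c). If (c) holds, set $x=\bar x$ and apply Proposition 3.2 with $\gamma=1/2$ to obtain (a).

By (b), a stationary point $x$ near $\bar x$ is a solution. Then $x-\bar x$ solves $\mathrm{Lin}(M(\bar x),b)$ for some $b=\Phi(\bar x)+o(\|x-\bar x\|)$, and (a) forces $x=\bar x$. □

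In [TYF96, Theorem 5.1], a solution is shown to be isolated when $\mathcal K=\Re^n_+$ and strict complementarity and linear independence hold. In that case $\Gamma$ coincides near $\Phi(\bar x)$ with a subspace complementary to the range of $M(\bar x)$, so (a) holds. For smooth data, Theorem 5.1 also gives the Łojasiewicz exponent $1/2$ without the monotonicity assumption of [LMY22]. A different characterization of strong regularity, by the Aubin property, was obtained by Ma and Sun [MSu25] for $C^2$-cone reducible sets.

## 6 Sharpness of the Exponents

Our third main result shows that the exponents in Theorem 4.1 cannot be improved, even for linear problems. Let

$$N=\begin{bmatrix}0&4&0&0\\0&0&1&0\\0&0&2&0\\0&0&0&2\end{bmatrix},\qquad A=N^*-I,\qquad L=\begin{bmatrix}A&0\\0&1\end{bmatrix}.$$

Take $G(x)=x$ and $H(x)=-(Lx+q)$ on $\Re^5$. The matrix $M=M(x)$ depends on neither $x$ nor $q$.

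**Theorem 6.1** *For every $\theta\in[1/2,1)$ there is a pointed closed convex cone $\mathcal K\subset\Re^5$, with nonempty interior, such that the following hold for every $\alpha\in(0,1)$.*

*(a) The matrix $M$ satisfies U($\theta$).*

*(b) If $\theta=1/2$, then for some $q$ the function $\tilde m_\alpha$ has a stationary point that does not solve GNCP.*

*(c) If $\theta>1/2$, there is a bounded family of pairs $(x,q)$, indexed by small $t>0$, along which $ct\le\|R(x)\|\le Ct$ and $\|\nabla\tilde m_\alpha(x)\|\le Ct^{\theta/(2\theta-1)}$.*

The cone is a narrow piece of a slightly deformed Lorentz cone. Write $x=(y,x_5)$ with $y\in\Re^4$, and let $e_1,\dots,e_4$ be the unit vectors of $\Re^4$. Put $\nu=e_1-e_2$, padded with a zero when used in $\Re^5$. The quadratic form

$$\langle y,Ay\rangle+2\langle\nu,y\rangle^2=y_1^2+y_2^2+y_2y_3+y_3^2+y_4^2 \tag{11}$$

is positive definite. For small $\delta>0$, let

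$$\mathcal P=\{y:\ |\langle\nu,y\rangle|+\delta(|y_1|+|y_2|+|y_3|)\le\delta^2y_4\}.$$

This polyhedral cone is bounded by hyperplanes with normals $\pm\nu+O(\delta)$. By (11), $A$ is positive definite on each of these hyperplanes when $\delta$ is small.

For nonzero $y\in\mathcal P$, put $\xi=(y_1,y_2,y_3)/y_4$, so that $\|\xi\|\le\delta$. Define

$$\mu=|\xi_3|\quad\text{if }\theta=\tfrac12,\qquad \mu=(|\xi_1|^{2k}+\xi_3^2)^{(k-1)/(2k)}\quad\text{if }\theta>\tfrac12,$$

where $k=\theta/(2\theta-1)$. In both cases $\mu\ge|\xi_3|^{1/\theta-1}\ge|\xi_3|$. For small $\epsilon>0$, set

$$\eta(y)=\epsilon\,y_4^2\,\xi_1\xi_3(\mu+\xi_2^2),\qquad p(y)=\sqrt{\|y\|^2+2\eta(y)},\qquad p(0)=0,$$

$$\mathcal K=\{(y,x_5):\ y\in\mathcal P,\ x_5\ge p(y)\}.$$

The function $p$ is positively homogeneous. Where $y_3\ne0$, write

$$E=\nabla^2\eta,\qquad W=p\nabla^2p=I+E-\nabla p\nabla p^* .$$

Since $Wy=0$, the matrix $W$ is singular.

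**Proposition 6.1** *Let $\epsilon$ be sufficiently small, and let $\delta$ be sufficiently small depending on $\epsilon$. Then $p$ is convex on $\mathcal P$ and has a locally Lipschitz gradient on the interior of $\mathcal P$. At every $y\in\mathcal P$ with $y_3\neq0$, we have $E=O(\epsilon)$, $W=O(1)$ and*

$$\det(N+E+\lambda W)\ge\tfrac12\lambda^2(2+\lambda)+\epsilon\mu\qquad\text{for all }\lambda\ge-1. \tag{12}$$

**Proof.** By homogeneity we may evaluate at $y_4=1$. The constants in $O(\cdot)$ are independent of $\epsilon$ and $\delta$. The notation $o(\cdot)$ refers to $\delta\to0$ and is uniform in $\xi$. Subscripts on $h$, $\eta$ and $p$ denote partial derivatives.

*Step 1: derivative estimates.* We claim that $h=\xi_1\xi_3\mu$ satisfies

$$h_1,\ h_{11}=O(\mu^2),\qquad h_3,\ h_{13}=O(\mu),\qquad h_{33}=O(1),\qquad h_{13}\ge\mu .$$

This is immediate for $\theta=1/2$. For $\theta>1/2$, the function $h$ is $C^2$ away from $\xi_1=\xi_3=0$. Under the scaling $(\xi_1,\xi_3)\mapsto(t\xi_1,t^k\xi_3)$, the functions $h$ and $\mu$ are homogeneous of degrees $2k$ and $k-1$. This gives the upper bounds. With $\omega=|\xi_1|^{2k}/(|\xi_1|^{2k}+\xi_3^2)$, differentiation gives

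$$h_{13}=\mu\Big(1+(k-1)\big(\omega^2+(1-\omega)^2/k\big)\Big)\ge\mu .$$

The first derivatives of $h$ are continuous and its second derivatives are bounded. Hence $\nabla\eta$ and $\nabla p$ are locally Lipschitz, and $E=O(\epsilon)$.

Put $\rho=\mu+\xi_2^2$, so that $\rho=o(1)$, $|\xi_3|\le\rho$ and $|\xi_2|\le\sqrt\rho$. From $\eta=\epsilon(h+\xi_1\xi_2^2\xi_3)$ we get $\eta_1,\eta_2=o(\rho)$ and $\eta_3=O(\rho)$. Using also Euler's identity $E_{i4}=\eta_i-\sum_{j\le3}\xi_jE_{ij}$, we get

$$E_{11},E_{12},E_{14},E_{22},E_{24}=o(\rho),\qquad E_{13},E_{34}=O(\rho),\qquad E_{23}=o(\sqrt\rho),\qquad E_{13}\ge\epsilon\rho. \tag{13}$$

Since $\nabla p=(y+\nabla\eta)/p$, we have $p_1=o(1)$, $p_2=O(\sqrt\rho)$, $p_3=O(\rho)$ and $p_4=1+o(1)$. Therefore

$$W=\operatorname{diag}(1,1,1,0)+O(\epsilon)+o(1),\qquad W_{21},\ W_{31}=o(\sqrt\rho). \tag{14}$$

Thus $W$ is positive definite on $e_4^\perp$. As $Wy=0$, it is positive semidefinite. A function with a locally Lipschitz gradient and an almost everywhere positive semidefinite Hessian is convex. Hence $p$ is convex on the interior of $\mathcal P$, and by continuity on $\mathcal P$.

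*Step 2: the determinant.* Since $W$ is singular,

$$\det(N+E+\lambda W)=d_0+d_1\lambda+d_2\lambda^2+d_3\lambda^3 .$$

For $E=0$ and $W=\operatorname{diag}(1,1,1,0)$, this polynomial is $4\lambda^2+2\lambda^3$. By (14) we may therefore assume $d_3\ge1$ and $d_2-d_3\ge1$. Then $d_2\lambda^2+d_3\lambda^3\ge\lambda^2(2+\lambda)$ for $\lambda\ge-1$.

Let $F_{ij}$ be the cofactors of $N+E$. The first column of $N$ is zero and $F_{31}=8+O(\epsilon)$. Expanding along the first column and using (13), we get

$$d_0\ge7\epsilon\rho-o(\rho).$$

Next, $d_1=\sum_{i,j}W_{ij}F_{ij}$, and every term of this sum is $o(\sqrt\rho)$:

- For $j\ne1$, the minor defining $F_{ij}$ contains a column taken from the first column of $E$. So $F_{ij}=O(\rho)$.
- The minor defining $F_{11}$ contains the column $(E_{22},E_{32},E_{42})$. So $F_{11}=o(\sqrt\rho)$.
- The minor defining $F_{41}$ contains the column $(E_{14},E_{24},E_{34})$. So $F_{41}=O(\rho)$.
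- The two remaining terms contain $W_{21}$ or $W_{31}$.

Hence $d_1\lambda\ge-\frac12\lambda^2-\frac12d_1^2=-\frac12\lambda^2-o(\rho)$. Adding the three estimates and using $2+\lambda\ge1$ proves (12). □

**Proof of Theorem 6.1.** By Proposition 6.1, $\mathcal K$ is a closed convex cone. It is pointed because $p(y)\ge\|y\|/2$, and it has nonempty interior because $\mathcal P$ does.

We make one more choice of constants. A direct check gives $2(N^*+2\nu\nu^*)^{-1}\nu=(0,-1,\tfrac12,0)$. We may therefore take $\epsilon$ and some $\lambda_0>0$ so small that

$$\big\langle e_3,\ 2(N^*+E+\lambda W+2\nu\nu^*)^{-1}\nu\big\rangle\ge\tfrac14\qquad\text{whenever }|\lambda|<\lambda_0. \tag{15}$$

*Step 1: reduction of (a) to a scalar equation.* By (11), the matrix $L+2\nu\nu^*$ is positive definite. The problem with this matrix in place of $L$ therefore has a unique solution $X(q)$, which is Lipschitz and positively homogeneous in $q$. Put

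$$x(s)=(y(s),x_5(s))=X(q-2s\nu),\qquad\psi(q,s)=s-\langle\nu,x(s)\rangle .$$

The solutions of GNCP are exactly the points $x(s)$ with $\psi(q,s)=0$. We claim that, on each bounded set of $(q,s,s')$,

$$\psi(q,s')-\psi(q,s)\ge c\,(s'-s)^{1/\theta}\qquad\text{for } s<s'. \tag{16}$$

Suppose (16) holds. Then $\psi(q,\cdot)$ is strictly increasing. Moreover, $\psi(0,\cdot)$ is positively homogeneous and $|\psi(q,s)-\psi(0,s)|\le C\|q\|$. So $\psi(q,\cdot)$ has exactly one zero $s(q)$, and $|s(q)|\le C\|q\|$. On bounded sets,

$$c|s(q)-s(q')|^{1/\theta}\le|\psi(q,s(q'))|\le C\|q-q'\| .$$

Thus the solution of GNCP is unique and is $\theta$-Hölder in $q$ on bounded sets. For $b=(b_1,b_2)$, the substitution $x=d+b_1$, $q=-Lb_1-b_2$ turns $\mathrm{Lin}(M,b)$ into GNCP. This gives (a).

*Step 2: proof of (16).* Write $q=(\hat q,q_5)$. If $y=y(s)$ is interior to $\mathcal P$, the normal vectors to $\mathcal K$ at $x(s)$ are $\tau(\nabla p(y),-1)$, with $\tau\ge0$ and $\tau(x_5-p(y))=0$. The fifth coordinate of the solution condition gives $\tau=x_5+q_5=\max\{p(y)+q_5,0\}$. The first four coordinates then read

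$$(A+2\nu\nu^*)y+\max\{p(y)+q_5,0\}\nabla p(y)=2s\nu-\hat q. \tag{17}$$

Fix $q_5$. The interior points $y$ with $y_3=0$ or $p(y)+q_5=0$ form a null set. The left side of (17) is locally Lipschitz in $y$, so it maps this set to a null set. By Fubini's theorem, for almost every $\hat q$, the curve $y(s)$ avoids these points for almost every $s$. The constants below are uniform on bounded sets, so by continuity it suffices to prove (16) for such $\hat q$.

A dot denotes $d/ds$. For almost every $s$, the derivative $\dot x$ exists and one of the following cases occurs.

*Case 1: $y(s)$ is on the boundary of $\mathcal P$.* Since the curve stays in $\mathcal P$, the vector $\dot y$ lies in one of the bounding hyperplanes. With $a=\langle\nu,\dot y\rangle$, we thus have $\langle\dot x,L\dot x\rangle\ge c_0a^2$ for a fixed $c_0>0$. Monotonicity of $N_{\mathcal K}$ gives $\langle\dot x,L\dot x\rangle+2a^2-2a\le0$. Hence $a\le2/(2+c_0)$, and $\dot\psi=1-a\ge c$.

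*Case 2: $y(s)$ is interior to $\mathcal P$, with $y_3\ne0$ and $p(y)+q_5\ne0$.* Differentiating (17) gives $(S+2\nu\nu^*)\dot y=2\nu$, where

$$S=A\quad\text{if } p+q_5<0,\qquad S=N^*+E+\lambda W\quad\text{if }\lambda:=q_5/p>-1 .$$

By convexity of $p$, the matrix $S-A$ is positive semidefinite. So $S+2\nu\nu^*$ is positive definite, and

$$\dot\psi=1-2\big\langle\nu,(S+2\nu\nu^*)^{-1}\nu\big\rangle=\frac{\det S}{\det(S+2\nu\nu^*)} .$$

If $S=A$, this is a positive constant, since $\det A=1$. Otherwise the denominator is positive and, because $W$ is singular, at most $C(2+\lambda)^3$. Since $E$ and $W$ are symmetric, (12) bounds the numerator from below. It gives $\dot\psi\ge c$ when $|\lambda|\ge\lambda_0$. When $|\lambda|<\lambda_0$, (12) and (15) give $\dot\psi\ge c|\xi_3|^{1/\theta-1}$ and $\dot y_3\ge\frac14$.

Since $y$ and $\dot y$ are bounded, in all cases we have

$$\dot\psi\ge c\,|y_3|^{1/\theta-1}|\dot y_3|,\qquad C\dot\psi+\dot y_3\ge\tfrac14 .$$

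Integrate over $[s,s']$, and write $\Delta$ for the increment. The first inequality gives $\Delta\psi\ge c|\Delta y_3|^{1/\theta}$. The second then gives

$$s'-s\le C\Delta\psi+C(\Delta\psi)^\theta\le C(\Delta\psi)^\theta,$$

since $\Delta\psi$ is bounded. This proves (16).

*Step 3: proof of (b) and (c).* For small $t\ge0$, put

$$y^t=(t,0,0,1),\qquad u^t=(y^t,\ p(y^t)),\qquad v^t=p(y^t)\big(\nabla p(y^t),-1\big)=\big(y^t+\nabla\eta(y^t),\ -p(y^t)\big).$$

Then $z^t=(u^t,v^t)$ lies in $\Gamma$, and $t\le\|z^t-z^0\|\le Ct$. Also

$$-M^*Jz^t=v^t+L^*u^t=\big(Ny^t+\nabla\eta(y^t),\ 0\big)=\big(2e_4+\nabla\eta(y^t),\ 0\big). \tag{18}$$

Here $\nabla\eta(y^t)=0$ if $\theta=1/2$, and $\nabla\eta(y^t)=\epsilon t^ke_3$ if $\theta>1/2$.

By Proposition 2.1 there is $z=(u,v)$, bounded as $t\to0$, with $z^+=z^t$ and $z^-=z^0$. Take $x=u$ and $q=-v-Lu$, so that $\Phi(x)=z$. By (1) and (2), $ct\le\|R(x)\|\le Ct$. By (4) and (18), $\|\nabla\tilde m_\alpha(x)\|$ equals $0$ if $\theta=1/2$, and equals $\epsilon t^k$ if $\theta>1/2$. □

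For $\theta=1/2$ the cone is semialgebraic, and the example has two further consequences.

First, global unique solvability is not inherited by the transposed matrix. By (18), the problem with matrix $L^*$ and $q=(-2e_4,0)$ is solved by every $u^t$.

Second, unique solvability is not necessary for stationary points to be solutions. Consider the problem with matrix $L^*$ and any $q$. By (4), a stationary point of its implicit Lagrangian that is not a solution would produce two distinct solutions of one problem with matrix $L$. Part (a) excludes this.

## 7 Conclusion and Extensions

For an arbitrary closed convex cone in $\Re^n$, a stationary point of the implicit Lagrangian solves GNCP whenever the linearization there satisfies U($\theta$) with $\theta>1/2$. Over the class of all such cones, this threshold and the accompanying gradient exponent are both optimal. The local Lipschitz form of the argument characterizes strong regularity over every closed convex set.

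Several questions are left open. We do not know whether a solution map with modulus of continuity $o(\sqrt t)$ suffices for stationary points to be solutions. Nor do we know whether five is the smallest dimension in which Theorem 6.1(b) can occur. Finally, our proofs use the area formula and invariance of domain, so they do not carry over to Hilbert space.
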